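\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{theo}{Theorem}[section]
\newtheorem{prop}[theo]{Proposition}
\newtheorem{lemma}[theo]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theo]{Definition}
\newtheorem{remark}[theo]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\G}{\Gamma}
\newcommand{\Wass}{\mathbf d_1}
\newcommand{\hWass}{\widehat{\mathbf d}_1}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\cB}{\mathcal B}
\newcommand{\cC}{\mathcal C}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cI}{\mathcal I}
\newcommand{\cK}{\mathcal K}
\newcommand{\cM}{\mathcal M}
\newcommand{\cR}{\mathcal R}
\newcommand{\cS}{\mathcal S}
\newcommand{\cU}{\mathcal U}
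\newcommand{\cX}{\mathcal X}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\nn}[1]{|\!|\!|#1|\!|\!|}

\begin{document}

\title{Nash Equilibria of a Finite City on a Network:\\ the $N^{-4/7}$ Law of Mixed-Use Districts}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider $N$ workers and $N$ firms who relocate strategically on a network, with wages fixed at each instant by a stable matching. We prove that all closed-loop Nash equilibria converge to the solution of the Mean-Field Game--Optimal Transport system of urban planning, with mean square error $O(N^{-4/7})$ in the controls. For commuting costs proportional to distance, this order is attained if and only if the limit city has a mixed-use district. In that case the traffic through the district is of exact order $N^{-4/7}$ in every equilibrium, and the mean-field strategy is not an approximate Nash equilibrium, however large $N$ is. When rents derive from a convex potential, every equilibrium also achieves the cost of an optimal central planner up to $O(N^{-9/14})$.
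\end{abstract}

\noindent\textbf{2020 Mathematics Subject Classification.} 91A16; 49N80; 49Q22; 35R02; 91B68.

\section{Introduction}
In the equilibrium theory of cities, wages vary in space to compensate for commuting. The land splits into residential areas, business areas and mixed-use districts, where people work at the place they live \cite{fujita,lucas}. A dynamic theory was proposed by Barilla, Carlier and Lasry \cite{barilla}. Two continua of workers and firms play a Mean-Field Game \cite{huang,lasry}, and the wages are the Kantorovich potentials of an Optimal Transport problem between their distributions. Camilli, Festa and Marzufero \cite{cfm} formulated this system, (MFGOT) for short, on a network, and studied existence and uniqueness for $C^1$ commuting costs.

Both papers start from the continuum. Here we ask whether (MFGOT) describes a city with finitely many inhabitants, and how accurately. In such a city the labour market is the assignment game of Shapley and Shubik \cite{shapley}, whose stable wages are not unique and may jump when an agent moves. The standard convergence theory for closed-loop equilibria does not apply. The master equation approach needs a regular coupling \cite{cdll,mou}, and the compactness method of Lacker \cite{lacker} needs a continuous one and gives no rate. The difficulty is greatest for the classical commuting cost, proportional to distance. In a mixed-use district the continuum equilibrium then lies exactly at a discontinuity of the coupling.

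We prove three results, for any rule selecting the stable wages.
\begin{enumerate}
\item[$(i)$] Nash equilibria exist, and the controls of all of them are within $CN^{-4/7}$ of the mean-field feedback in mean square. The distributions and the time-integrated wage differences converge too. The commuting cost need only be Lipschitz (Theorem \ref{th:conv}).
\item[$(ii)$] For the cost proportional to distance there is a dichotomy (Theorem \ref{th:mixed}). Without mixed-use districts the error is $o(N^{-4/7})$. With one, both the error and the traffic through the district are of exact order $N^{-4/7}$. Moreover, if everybody uses the mean-field feedback, the average gain from a unilateral deviation stays bounded away from zero. Mixed-use districts form in finite time for a wide class of data (Proposition \ref{pr:merge}).
\item[$(iii)$] If rents derive from a convex potential, every equilibrium is within $CN^{-9/14}$ of the social optimum of the finite city (Theorem \ref{th:eff}). With a mixed-use district, that optimum exceeds its continuum value by an amount of order $N^{-4/7}$. Competition thus reproduces even the leading finite-size correction of the planner's cost.
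\end{enumerate}

The exponent $4/7$ was discovered by Munoz \cite{munoz} for \emph{cooperative} control on the circle. For Wasserstein-Lipschitz costs he bounds the error in the value by $CN^{-4/7}\log^{1/7}(1+N)$, and he shows by an example that the exponent is optimal. The balance behind it is also ours: removing random imbalances on scales larger than $\ell$ costs $1/(N\ell^3)$ and leaves a transport cost $\sqrt{\ell/N}$. In a game, however, the controls cannot be designed. One has to show that selfish agents strike this balance in every equilibrium, although the others observe each deviation and may react to it. The mean-field feedback is an approximate equilibrium for regular couplings \cite{huang,lacker}. A counterexample with degenerate noise and absorption is given in \cite{campi}, whereas our noise is nondegenerate and our coupling is monotone. For static assignment markets, the link between non-unique prices and manipulation is studied in \cite{gretsky}.

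Our proof combines the duality argument of \cite{lasry} with the device, taken from \cite{lacker}, of averaging unilateral deviations by means of Girsanov weights. These two ideas lead only to the sampling error $N^{-1/2}$. The new step is Lemma \ref{le:fluct}: wages can be correlated with the sampling noise at that order only if they can be forecast, and a forecast can be exploited.

Section \ref{sec:model} presents the finite game and its continuum counterpart. Convergence is proved in Section \ref{sec:conv}, mixed-use districts are treated in Section \ref{sec:mixed}, and efficiency in Section \ref{sec:eff}. Appendix \ref{app} contains the parabolic estimates and the existence proofs.

\section{The Finite Population Model on a Network}\label{sec:model}
Let $\G$ be a compact connected network with finitely many edges, each identified with an interval. We write $d_\G$ for the geodesic distance, $dx$ for the length measure and $\partial$ for the derivative along the edges. The Laplacian $\Delta$ acts on continuous functions whose outward derivatives sum to zero at each vertex (Kirchhoff condition). For $0\le\beta\le1$, $[g]_\beta$ is the H\"older seminorm for $d_\G$, so that $[g]_0$ is the oscillation. The space $V=H^1(\G)$ consists of the continuous functions which are $H^1$ on each edge, and $V'$ is its dual. Note that $[g]_{1/2}\le\|\partial g\|_{L^2}$ on $V$. Finally, $\cM$ is the set of probability measures on $\G$ with the Wasserstein distance $\Wass$, and $\langle g,m\rangle=\int g\,dm$.

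Workers ($\iota=1$) and firms ($\iota=2$) have constant viscosities $\mu_\iota=\sigma_\iota^2/2>0$ and mobility costs $\rho_\iota>0$. We assume throughout that
\begin{enumerate}
\item[(H1)] the initial laws $m_0^\iota$ have densities bounded above and away from zero;
\item[(H2)] the commuting cost $c:\G\times\G\to[0,\infty)$ is $\tau$-Lipschitz in each variable;
\item[(H3)] the rents $R^\iota:\cM^2\to V$ are Lipschitz, $|\partial R^\iota[m]|\le L_R$, and
\[
\textstyle\sum_\iota\langle R^\iota[m]-R^\iota[n],m_\iota-n_\iota\rangle\ge0\qquad\text{for all }m,n\in\cM^2 .
\]
\end{enumerate}
The letters $C$ and $\kappa$ denote large and small positive constants. They never depend on $N$, on the strategies or on the wage rule introduced below. We write $a\asymp b$ if $\kappa b\le a\le Cb$.

\medskip\noindent\textbf{The Labour Market.}
Fix $L\ge\|c\|_\infty$. Let $\Theta$ be the set of pairs $(\theta_1,\theta_2)$ of $\tau$-Lipschitz functions, bounded by $L$, with $\theta_1(x)+\theta_2(y)\le c(x,y)$. By Kantorovich duality, the optimal transport cost between the components of $m\in\cM^2$ is
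\begin{equation}\label{dual}
\cC(m)=\max_{\theta\in\Theta}\big\{\langle\theta_1,m_1\rangle+\langle\theta_2,m_2\rangle\big\}.
\end{equation}
Let $\cK(m)$ be the set of maximizers. Here $\theta_2(y)$ is the wage paid at $y$, and $-\theta_1(x)$ is the income, net of commuting, of a resident of $x$.

The agents are indexed by $\cI_1=\{1,\dots,N\}$ and $\cI_2=\{N+1,\dots,2N\}$. A configuration $\mathbf x\in\G^{2N}$ has empirical measures $m^N_\iota=\frac1N\sum_{i\in\cI_\iota}\delta_{x_i}$. A \emph{wage rule} is any Borel map $(t,\mathbf x)\mapsto\theta^N\in\cK(m^N)$. Its values at the agents' positions form a stable outcome in the sense of \cite{shapley}.

\medskip\noindent\textbf{The Optimal Control Problems for the Agents.}
Under a reference measure $\PP^0$ on path space, the $X^i$ are independent diffusions on $\G$, with generator $\mu_\iota\Delta$ and initial law $m_0^\iota$ for $i\in\cI_\iota$. Let $(\cF_t)$ be their augmented filtration. By \cite{freidlin}, there are independent adapted Brownian motions $B^i$ such that
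\begin{equation}\label{ito0}
dg(t,X^i_t)=(\partial_tg+\mu_\iota\partial^2g)\,dt+\sigma_\iota\,\partial g\,dB^i_t
\end{equation}
for every continuous $g$ which is smooth on the edges and satisfies the Kirchhoff condition.

A \emph{strategy} is an $(\cF_t)$-progressively measurable process with values in $[-K,K]$. It may therefore depend on the past positions of all agents. A profile $u=(u^i)_{i\le 2N}$ defines by Girsanov's theorem an equivalent measure $\PP^u$, under which the processes $W^i=B^i-\sigma_\iota^{-1}\int_0^\cdot u^i\,dt$ are independent Brownian motions. Agent $i\in\cI_\iota$ minimizes
\[
J^i(u)=\E^u\int_0^T\Big[\frac{\rho_\iota}2|u^i_t|^2+F^N_\iota(t,X^i_t)\Big]dt,\qquad F^N_\iota(t)=R^\iota[m^N(t)]+\theta^N_\iota(t).
\]
\begin{definition}
The \emph{exploitability} of $u$ is $\eps(u)=\frac1N\sum_{i=1}^{2N}\big(J^i(u)-\inf_vJ^i(v,u^{-i})\big)$. The profile is a \emph{Nash equilibrium} if $\eps(u)=0$.
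\end{definition}

\noindent\textbf{The Continuum System.}
With $F_\iota=R^\iota[m(t)]+\theta_\iota$ and $b_\iota=-\partial\phi_\iota/\rho_\iota$, the system (MFGOT) is
\begin{equation}\label{mfgot}
\begin{cases}
-\partial_t\phi_\iota-\mu_\iota\partial^2\phi_\iota+\frac1{2\rho_\iota}|\partial\phi_\iota|^2=F_\iota,&\phi_\iota(T)=0,\\
\partial_tm_\iota-\mu_\iota\partial^2m_\iota+\partial(b_\iota m_\iota)=0,&m_\iota(0)=m^\iota_0,\\
\theta(t)\in\cK(m(t))&\text{for a.e. }t.
\end{cases}
\end{equation}
At the vertices $\phi_\iota$ and $m_\iota$ are continuous, $\phi_\iota$ satisfies the Kirchhoff condition, and the flux of $m_\iota$ is conserved. The two equations are understood through the Hopf--Cole formulas \eqref{hopf}. By Proposition \ref{pr:mfg}, a solution exists and $m_\iota$, $b_\iota$, $\partial\theta_\iota$ are unique. We fix a solution, and any speed limit
\[
K>\max_\iota\|b_\iota\|_\infty .
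\]
The \emph{mean-field profile} $u^*$ is given by $u^{*i}_t=b_\iota(t,X^i_t)$. For any profile we put $a^i_t=u^i_t-b_\iota(t,X^i_t)$.

We shall use the following facts, proved in Proposition \ref{pr:lin}. We drop the index $\iota$ when dealing with one population, and often write time as a subscript. On each edge,
\begin{equation}\label{bounds}
\kappa\le m\le C,\qquad |b|+|\partial b|\le C,\qquad |b(t,x)-b(s,x)|\le C|t-s|^{1/2}.
\end{equation}
Let $P_{t,s}$ be the transition operators of an agent who uses the feedback $b$, so that $\langle P_{t,s}g,m_t\rangle=\langle g,m_s\rangle$. For bounded Borel $g$, $j=1,2$ and $0\le\beta\le1$,
\begin{equation}\label{smooth}
\|\partial^jP_{t,s}g\|_\infty\le C(s-t)^{(\beta-j)/2}[g]_\beta,\qquad \|P_{t,s}g-g\|_\infty\le C(s-t)^{1/2}[g]_1 .
\end{equation}
For every profile $u$ and $r\le s$,
\begin{gather}
g(X^i_s)=P_{r,s}g(X^i_r)+\int_r^s\partial P_{t,s}g(X^i_t)\,(a^i_t\,dt+\sigma\,dW^i_t),\label{ito}\\
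\E^u\int_0^T\Big[\frac\rho2|u^i_t|^2+F(t,X^i_t)\Big]dt=\langle\phi(0),m_0\rangle+\frac\rho2\,\E^u\int_0^T|a^i_t|^2dt.\label{verif}
\end{gather}

\begin{remark}
Quadratic mobility costs and viscosities which do not depend on the edge are the choices made in the simulations of \cite{cfm}. We do not treat the edge-dependent viscosities and vertex weights allowed in the theory of that paper. On the other hand, (H2) includes $c=\tau d_\G$, which is not $C^1$. No symmetry or Markov property is required of the equilibria.
\end{remark}

\section{Convergence of the Nash Equilibria}\label{sec:conv}
Fix a profile $u$, and write $\E=\E^u$ and $\E_t=\E[\,\cdot\,|\cF_t]$. Time integrals without limits are over $(0,T)$. For a random field $g$, let $\nn g^2=\E\int\|g_t\|_{L^2}^2dt$. Put $f_\iota=F^N_\iota-F_\iota$ and
\begin{gather*}
\cE_\iota=\frac1N\sum_{i\in\cI_\iota}\E\int|a^i_t|^2dt,\qquad
\cG_\iota=\E\int\langle f_\iota,m^N_\iota-m_\iota\rangle\,dt,\\
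\cX=\E\int\Big[\cC(m^N)-\sum_\iota\langle\theta_\iota,m^N_\iota\rangle\Big]dt,
\end{gather*}
with $\cE=\cE_1+\cE_2$ and $\cG=\cG_1+\cG_2$. The relative entropy of $\PP^u$ with respect to $\PP^{u^*}$ is $\sum_\iota N\cE_\iota/(4\mu_\iota)\asymp N\cE$. The quantity $\cX$ is the part of the commuting cost which the continuum wages do not compensate. By \eqref{dual}, $\sum_\iota\langle\theta^N_\iota-\theta_\iota,m_\iota\rangle\le0$. Together with (H3), this gives
\begin{equation}\label{XG}
0\le\cX\le\cG .
\end{equation}

\begin{theo}\label{th:conv}
For every $N$ and every wage rule there is a Nash equilibrium. Moreover, every profile $u$ satisfies, with $\eta=\eps(u)+N^{-4/7}$,
\begin{equation}\label{rate}
\cE+\cG+\sum_\iota\E\int\Wass(m^N_\iota,m_\iota)^2dt\le C\eta ,
\end{equation}
and, for all $t\le T$, $x,y\in\G$ and $\iota=1,2$,
\begin{equation}\label{wages}
\E\Big|\int_0^t\big[(\theta^N_\iota-\theta_\iota)(s,x)-(\theta^N_\iota-\theta_\iota)(s,y)\big]ds\Big|\le C\eta^{1/6}.
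\end{equation}
\end{theo}

The two lemmas which prepare the proof concern one population. They use only that $f$ is progressively measurable with $|f|+[f_t]_1\le C$.

\medskip\noindent\textbf{The Forecast of the Prices.}
For $|b|\le K$ and $z\in\R$, let
\[
\mathsf H(b,z)=\max\Big\{-az-\frac\rho2a^2:\ |b+a|\le K\Big\},
\]
and let $\hat a(b,z)$ be the maximizer. Then $|\hat a|\le\min\{|z|/\rho,2K\}$, $\partial_z\mathsf H=-\hat a$ and $\partial_b\mathsf H=z+\rho\hat a$. We also set
\[
f^\circ_s=f_s-\langle f_s,m_s\rangle,\qquad w_t=\E_t\int_t^TP_{t,s}f^\circ_s\,ds .
\]
Conditional expectations are always taken in a progressively measurable version.

\begin{lemma}\label{le:fore}
There is a progressively measurable field $p$ such that
\begin{equation}\label{defp}
p_t=\E_t\int_t^T\partial P_{t,s}(f_s-h_s)\,ds,\qquad\text{where }h=\mathsf H(b,p).
\end{equation}
On each edge, $\|p_t\|_{C^{3/4}}\le C$ and $\|h_t\|_{C^{3/4}}\le C\|p_t\|_\infty$. Moreover,
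\begin{gather}
\kappa p^2\le h\le Cp^2,\qquad \|p_t\|_\infty^2\le C\|p_t\|_{L^2},\label{hp}\\
\E\int\big(\|\partial w_t-p_t\|_\infty^2+\|w_t\|_V^2\big)dt\le C\nn p^2.\label{wp}
\end{gather}
\end{lemma}
\begin{proof}
Consider the bounded progressively measurable processes with values in the functions continuous on each closed edge. The function $\mathsf H$ is $2K$-Lipschitz in $z$, and $\|\partial P_{t,s}g\|_\infty\le C(s-t)^{-1/2}\|g\|_\infty$. Hence the right side of \eqref{defp} is a contraction for the norm $\operatorname{ess\,sup}e^{C_1t}\|p_t\|_\infty$, if $C_1$ is large. Its fixed point satisfies $|p|\le C$.

Interpolating in \eqref{smooth}, we get $\|\partial P_{t,s}g\|_{C^{3/4}}\le C(s-t)^{-7/8}\|g\|_\infty$ on each edge. This gives the H\"older bound on $p$. The one on $h$ follows from $|\partial_b\mathsf H|+|\partial_z\mathsf H|\le C|z|$ and \eqref{bounds}.

Clearly $h\le p^2/(2\rho)$. Since $K>\|b\|_\infty$, the choice $a=-\delta p$ is admissible for a small constant $\delta$, and it gives $h\ge\delta p^2/2$. If $z=\|p_t\|_\infty$, the H\"older bound shows that $|p_t|\ge z/2$ on an interval of length $\kappa z^2$. This proves \eqref{hp}.

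Finally, $\partial w_t-p_t=\E_t\int_t^T\partial P_{t,s}h_s\,ds$ and $\|h_s\|_\infty\le C\|p_s\|_{L^2}$. Jensen's inequality and Young's convolution inequality bound the first term of \eqref{wp}. As $\langle w_t,m_t\rangle=0$, we have $\|w_t\|_V\le C\|\partial w_t\|_{L^2}$, which bounds the second.
\end{proof}

\noindent\textbf{Averaged Deviations.}
For each agent $i$ of the population, choose an alternative strategy $\tilde u^i=b(t,X^i_t)+\tilde a^i$. The density process of $\PP^{(\tilde u^i,u^{-i})}$ with respect to $\PP^u$ solves
\[
dZ^i=\sigma^{-1}Z^i(\tilde a^i-a^i)\,dW^i,\qquad Z^i_0=1.
\]
Since the controls are bounded, $\E\sup_t(Z^i_t)^4\le C$. Define $\tilde m_s=\frac1N\sum_iZ^i_s\delta_{X^i_s}$, $\cZ=\frac1N\sum_i\E(Z^i_T-1)^2$ and
\begin{equation}\label{xi}
\xi_s(g)=\langle g,\tilde m_s-m_s\rangle-\frac1N\sum_i\int_0^sZ^i_t\,\tilde a^i_t\,\partial P_{t,s}g(X^i_t)\,dt .
\end{equation}
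Path by path, $\xi_s$ is a linear functional which is continuous for the supremum norm. It can therefore be applied to random functions. The choice $\tilde u=u$, for which $Z^i=1$ and $\tilde m=m^N$, will be called the \emph{unweighted case}.

Take $g=f_s-h_s$ in \eqref{xi} and integrate in $s$. Exchange the time integrals, take expectations and use \eqref{defp}. After rearranging, we obtain
\begin{equation}\label{key}
\E\int\Big[\frac\rho{2N}\sum_iZ^i|\tilde a^i|^2+\langle f,\tilde m-m\rangle+\langle h,m\rangle\Big]dt=\cR+\Xi,
\end{equation}
where
\[
\cR=\frac1N\sum_i\E\int Z^i\Big[\frac\rho2|\tilde a^i|^2+\tilde a^ip(X^i)+h(X^i)\Big]dt,\qquad \Xi=\E\int\xi_s(f_s-h_s)\,ds .
\]
By the definition of $\mathsf H$ we have $\cR\ge0$, with equality if $\tilde a^i=\hat a(b,p)(t,X^i_t)$.

For deterministic $g$, \eqref{ito} and the product rule give
\begin{equation}\label{ximart}
\xi_s(g)=\langle P_{0,s}g,m^N_0-m_0\rangle+\frac1N\sum_i\int_0^s\Lambda^i_t(P_{t,s}g)\,dW^i_t,
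\end{equation}
where $\Lambda^i_t(g)=Z^i_t\big[\sigma\,\partial g(X^i_t)+\sigma^{-1}(\tilde a^i_t-a^i_t)g(X^i_t)\big]$. For $\lambda>0$ we introduce the damped version
\begin{equation}\label{zeta}
\zeta_s(g)=e^{-\lambda s}\langle P_{0,s}g,m^N_0-m_0\rangle+\frac1N\sum_i\int_0^se^{-\lambda(s-t)}\Lambda^i_t(P_{t,s}g)\,dW^i_t .
\end{equation}
By \eqref{smooth} with $\beta=1/2$, the functional $\Lambda^i_t\circ P_{t,s}$ has norm at most $CZ^i_t(s-t)^{-1/4}$ in $V'$. Hence \eqref{ximart} and \eqref{zeta} make sense as stochastic integrals with values in this Hilbert space.

\begin{lemma}\label{le:fluct}
For every choice of the deviations, the following hold.
\begin{enumerate}
\item[$(i)$] $\E\,\xi_s(g)^2\le CN^{-1}\|g\|_\infty^2$ for every deterministic bounded Borel function $g$.
\item[$(ii)$] $\big|\Xi-\E\int\xi_s(f^\circ_s)\,ds\big|\le CN^{-1/2}\big(\nn p^{1/2}+\cZ^{1/2}\big)$.
\item[$(iii)$] For every $\lambda>0$, $\ \E\int\xi_s(f^\circ_s)\,ds=\E\int\zeta_s(f^\circ_s+\lambda w_s)\,ds$.
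\item[$(iv)$] $\big|\E\int\xi_s(f^\circ_s)\,ds\big|\le CN^{-1/2}\,\nn{\partial f}^{3/4}\,\nn p^{1/4}$.
\end{enumerate}
\end{lemma}
\begin{proof}
$(i)$ By \eqref{xi}, $N\xi_s(g)$ is a sum of $N$ terms, and the $i$-th is bounded by $C\|g\|_\infty\sup_tZ^i_t$. By \eqref{ximart}, this term is a centred function of $X^i_0$ plus a stochastic integral against $W^i$. The integral obeys the same bound at intermediate times, so it is a square integrable martingale. The $N$ terms are therefore orthogonal.

$(ii)$ The difference equals $\E\int[\langle f_s,m_s\rangle\xi_s(1)-\xi_s(h_s)]\,ds$. We have $\xi_s(1)=\frac1N\sum_i(Z^i_s-1)$, whose second moment is at most $\cZ/N$ by orthogonality.

For the other term, note that almost surely $\xi_s$ does not charge the vertices. On each edge, expand $h_s=\sum_{k\ge0}\hat h_ke_k$ in the cosine basis. The embedding $C^{3/4}\subset H^{2/3}$ for the even periodic extension gives $\sum_k(1+k)^{4/3}\hat h_k^2\le C\|p_s\|_\infty^2\le C\|p_s\|_{L^2}$. In particular, the series converges uniformly. The contribution of the edge to $|\xi_s(h_s)|$ is thus at most
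\[
C\|p_s\|_{L^2}^{1/2}\Big(\sum_k(1+k)^{-4/3}\xi_s(e_k)^2\Big)^{1/2}.
\]
We conclude by $(i)$ and the Cauchy--Schwarz inequality.

$(iii)$ Insert $1=e^{-\lambda(s-t)}+\lambda\int_t^se^{-\lambda(r-t)}dr$ in \eqref{ximart}, and use $P_{t,s}=P_{t,r}P_{r,s}$. The stochastic Fubini theorem gives the identity in $V'$
\[
\xi_s=\zeta_s+\lambda\int_0^s\zeta_r\circ P_{r,s}\,dr .
\]
Apply it to $f^\circ_s$ and integrate in $s$. The last term becomes $\lambda\int\zeta_r\big(\int_r^TP_{r,s}f^\circ_s\,ds\big)dr$. Since $\zeta_r$ is $\cF_r$-measurable, its expectation is $\lambda\,\E\int\zeta_r(w_r)\,dr$.

$(iv)$ By the independence of the initial positions and It\^o's isometry,
\[
\E\int\|\zeta_s\|_{V'}^2ds\le\frac CN\int_0^Te^{-2\lambda r}r^{-1/2}dr\le\frac C{N\sqrt\lambda}.
\]
As $\langle f^\circ_s,m_s\rangle=0$, we have $\|f^\circ_s\|_V\le C\|\partial f_s\|_{L^2}$. Hence $(iii)$ and \eqref{wp} bound the left side of $(iv)$ by $CN^{-1/2}\lambda^{-1/4}(\nn{\partial f}+\lambda\nn p)$. It remains to optimize in $\lambda$.
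\end{proof}

\begin{proof}[Proof of Theorem \ref{th:conv}]
Existence is proved in Proposition \ref{pr:nash}.

\emph{The controls.} In each population choose $\tilde a^i=\hat a(b,p)(t,X^i_t)$, so that $\cR=0$. By \eqref{verif},
\[
J^i(u)-J^i(\tilde u^i,u^{-i})=\E\int\Big[\frac\rho2|a^i|^2+f(X^i)\Big]dt-\E\int Z^i\Big[\frac\rho2|\tilde a^i|^2+f(X^i)\Big]dt .
\]
Sum over all agents, divide by $N$ and use \eqref{key}. This gives
\begin{equation}\label{main}
\sum_\iota\Big(\frac{\rho_\iota}2\cE_\iota+\cG_\iota+\E\int\langle h_\iota,m_\iota\rangle\,dt\Big)\le\eps(u)+\sum_\iota\Xi_\iota .
\end{equation}
Let $D=\cE+\cG+\sum_\iota\nn{p_\iota}^2$. By \eqref{XG}, \eqref{hp} and \eqref{bounds}, the left side of \eqref{main} is at least $\kappa D$. Moreover, $|a^i|^4\le C|a^i|^2$ and $|\tilde a^i_t|^4\le C\|p_t\|_{L^2}^2$. Therefore
\begin{equation}\label{Z}
\cZ\le\frac CN\sum_i\Big(\E\int|\tilde a^i-a^i|^4dt\Big)^{1/2}\le CD^{1/2}.
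\end{equation}
Put $\omega=\max_\iota\nn{\partial f_\iota}\le C$. Lemma \ref{le:fluct} yields $\kappa D\le\eps(u)+CN^{-1/2}(\omega^{3/4}D^{1/8}+D^{1/4})$. By Young's inequality,
\begin{equation}\label{refined}
D\le C\big(\eps(u)+\omega^{6/7}N^{-4/7}+N^{-2/3}\big)\le C\eta .
\end{equation}

\emph{The distributions.} Place the edges on the real line as intervals at mutual distance at least $1$, and assign each vertex to one of its edges. This defines a map $\pi:\G\to\R$ with $d_\G(x,y)\le C|\pi(x)-\pi(y)|$. Let $\hWass$ be the Wasserstein distance between images under $\pi$, that is, the $L^1$ distance between their distribution functions. Then $\Wass\le C\hWass$.

In the unweighted case, \eqref{xi} gives for every Borel set $I$
\[
|(m^N_s-m_s)(I)|\le|\xi_s(\one_I)|+C\int_0^s(s-t)^{-1/2}\,\frac1N\sum_i|a^i_t|\,dt .
\]
Lemma \ref{le:fluct}$(i)$ and the convolution inequality now imply, for every profile,
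\begin{equation}\label{emp}
\E\int\hWass(m^N_\iota,m_\iota)^2dt\le C(N^{-1}+\cE).
\end{equation}
This completes the proof of \eqref{rate}.

\emph{The wages.} We may assume that $\delta=\eta^{1/3}<\min\{T,1\}$. By \eqref{wp} and \eqref{refined}, there is $t_0\in[0,\delta)$ such that the grid $t_k=t_0+k\delta$ satisfies $\sum_k\E\|w_{t_k}\|_\infty\le C\eta^{1/2}/\delta$. Let $Y_k=\int_{t_k}^{t_{k+1}}f^\circ_s(x)\,ds$. By \eqref{smooth},
\[
\E_{t_k}Y_k=w_{t_k}(x)-\E_{t_k}P_{t_k,t_{k+1}}w_{t_{k+1}}(x)+O(\delta^{3/2}).
\]
The variables $Y_k-\E_{t_k}Y_k$ are orthogonal and bounded by $C\delta$. Hence
\[
\E\Big|\int_0^tf^\circ_s(x)\,ds\Big|\le C(\delta^{1/2}+\eta^{1/2}/\delta)\le C\eta^{1/6}.
\]
Take the difference between the points $x$ and $y$. The rents contribute at most $C\eta^{1/2}$ by (H3) and \eqref{rate}, and \eqref{wages} follows.
\end{proof}

\section{Mixed-Use Districts}\label{sec:mixed}
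In this section $c=\tau d_\G$. The constraint in $\Theta$ gives $\theta_2\le-\theta_1$, so $\cC(m)\le\langle\theta_1,m_1-m_2\rangle\le\cC(m)$. Since $m_2>0$, the continuum solution has $\theta_2=-\theta_1$. Along the route of a commuter, the wage $\theta_2$ grows at the maximal rate $\tau$. Thus nobody commutes where its slope is smaller.

\begin{definition}
A \emph{mixed-use district} is a Borel set $A\subset(0,T)\times\G$ of positive measure such that $\operatorname{ess\,sup}_A|\partial\theta_2|<\tau$.
\end{definition}

In the finite city, choose measurably an optimal matching and a shortest route for each matched pair. The \emph{traffic} $Q^N(t,x)$ is the fraction of the $N$ routes which contain $x$. Its integral over $\G$ is the mean commuting distance $\Wass(m^N_1,m^N_2)$. Integrating $\partial\theta_2$ along each route, we find
\begin{equation}\label{XQ}
\cX\ge\E\int\!\!\int_\G(\tau-|\partial\theta_2|)\,Q^N\,dx\,dt .
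\end{equation}

\begin{theo}\label{th:mixed}
Let $c=\tau d_\G$.
\begin{enumerate}
\item[$(i)$] Suppose that there is a mixed-use district $A$, and let $N$ be large. Every profile satisfies
\begin{equation}\label{entropy}
\kappa\,\eta^{-3/4}\le1+N\cE\le CN\eta,\qquad\eta=\eps(u)+N^{-4/7}.
\end{equation}
In particular, $\eps(u^*)\ge\kappa$. Every Nash equilibrium satisfies
\[
\cE\asymp\cX\asymp\E\iint_AQ^N\,dx\,dt\asymp N^{-4/7},\qquad\sum_\iota\nn{\partial\theta^N_\iota-\partial\theta_\iota}\ge\kappa .
\]
\item[$(ii)$] Suppose that there is no mixed-use district. Along every sequence of Nash equilibria,
\[
\cE+\cX=o(N^{-4/7}),\qquad\sum_\iota\nn{\partial\theta^N_\iota-\partial\theta_\iota}\to0 .
\]
\end{enumerate}
\end{theo}

The constants may depend on $A$. The lower bounds come from a limit on how far any profile, in equilibrium or not, can reduce the traffic.

\begin{prop}\label{pr:low}
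Let $A\subset(0,T)\times\G$ have positive measure. There is $\kappa>0$ such that, for large $N$, every profile with $\cE\le\kappa$ satisfies
\[
\E\iint_AQ^N\,dx\,dt\ge\kappa\,N^{-1/2}(1+N\cE)^{-1/6}.
\]
\end{prop}
\begin{proof}
We may assume that $A\subset[s_0,T]\times E$, where $s_0>0$ and $E$ is a compact interval in the interior of an edge. Let
\[
\ell=\kappa_1(1+N\cE)^{-1/3},\qquad I_x=(x,x+\ell),
\]
with $\kappa_1$ small, to be fixed last. By the continuity of translations in $L^1$, the set $A_\ell=\{(s,x)\in A:(s,x+\ell)\in A\}$ has measure at least $|A|/2$. If a pair has exactly one member in $I_x$, its route contains an endpoint of $I_x$. Thus the imbalance $\nu(s,x)=(m^N_1-m^N_2)(s)(I_x)$ satisfies
\begin{equation}\label{nuQ}
\iint_{A_\ell}|\nu|\le2\iint_AQ^N .
\end{equation}
Apply \eqref{ito} with $g=\one_{I_x}$ and $r=s-\ell^2$ to all the agents. We get $\nu=\nu_0+\nu_1+M$, where $\nu_0$ is $\cF_r$-measurable, $\nu_1$ collects the terms in $a^i\,dt$, and $M$ collects the stochastic integrals. Since $\E_rM=0$, we have $\E|\nu_0|\le\E|\nu_0+M|$. Therefore
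\begin{equation}\label{nuM}
\E|\nu|\ge\tfrac12\E|M|-\E|\nu_1| .
\end{equation}

\emph{The effect of the controls.} If $|\chi|\le1$, the function $\int_E\chi(x)\one_{I_x}dx$ is bounded by $\ell$. Choosing $\chi(x)=\operatorname{sign}\partial P_{t,s}\one_{I_x}(y)$ and using \eqref{smooth}, we obtain
\begin{equation}\label{avg}
\int_E|\partial P_{t,s}\one_{I_x}(y)|\,dx\le C\ell(s-t)^{-1/2}\qquad\text{for every }y.
\end{equation}
Consequently $\iint_A\E|\nu_1|\le C\ell^2\cE^{1/2}$.

\emph{The effect of the noise.} Let $Y(s,x)$ be the average of $m^N_1(t)(I_{x-\ell})$ over $t\in[s-\ell^2,s-\ell^2/2]$. By \eqref{kernel}, the quadratic variation of $M$ is at least $\kappa Y/N$. The unweighted case of \eqref{xi}, Lemma \ref{le:fluct}$(i)$ and the argument for \eqref{avg} give
\[
\int\!\!\int_E\E\,|(m^N_1-m_1)(t)(I_{x-\ell})|\,dx\,dt\le C\big(N^{-1/2}+\ell\cE^{1/2}\big).
\]
Let $\underline m=\inf m_1>0$. By Markov's inequality,
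\[
\iint_A\PP^u\big(Y<\underline m\ell/2\big)\le C\big(N^{-1/2}\ell^{-1}+\cE^{1/2}\big).
\]
Since $\ell\ge\kappa_1(1+N)^{-1/3}$, this is at most $|A|/8$ when $\cE$ is small and $N$ is large. Hence, on a subset of $A_\ell$ of measure at least $|A|/4$, the quadratic variation of $M$ reaches the level $v=\kappa\ell/N$ with probability at least $1/2$.

At such a point, stop the martingale when this level is reached, and call $M'$ the resulting value. Then $\E M'^2\ge v/2$ and $\E M'^4\le Cv^2$. H\"older's inequality gives $\E|M|\ge\E|M'|\ge\kappa\sqrt v$.

\emph{Conclusion.} By \eqref{nuQ} and \eqref{nuM},
\[
\E\iint_AQ^N\ge\kappa\sqrt{\ell/N}-C\ell^2\cE^{1/2}\ge\big(\kappa-C\kappa_1^{3/2}\big)\sqrt{\ell/N},
\]
where $\kappa$ and $C$ do not depend on $\kappa_1$. We now fix $\kappa_1$ small.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:mixed}]
$(i)$ Put $H=1+N\cE$. The upper bound in \eqref{entropy} follows from \eqref{rate}. If $\cE$ exceeds the constant of Proposition \ref{pr:low}, the lower bound is clear, because $\eta^{-3/4}\le N$. Otherwise, \eqref{XG}, \eqref{XQ} and that proposition give
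\begin{equation}\label{chain}
\cG\ge\cX\ge\kappa\,\E\iint_AQ^N\ge\kappa N^{-1/2}H^{-1/6}.
\end{equation}

We next bound $\cG$ from above, working in the unweighted case. Sum \eqref{key} over the two populations. By Lemma \ref{le:fluct} and \eqref{refined}, $\cR_1+\cR_2\le C(\eta+N^{-1/2}\eta^{1/8})\le C\eta$. By \eqref{hp}, the integrand of $\cR$ is at least $\kappa p(X^i)^2-C|a^i|^2$. Together with \eqref{wp}, this gives $\frac1N\sum_i\E\int|\partial w(X^i)|^2dt\le C\eta$. Now \eqref{xi} with $g=f^\circ_s$ yields
\[
\cG_\iota=\frac1N\sum_{i\in\cI_\iota}\E\int a^i\,\partial w(X^i)\,dt+\E\int\xi_s(f^\circ_s)\,ds\le CN^{-1/2}\big(H^{1/2}\eta^{1/2}+\eta^{1/8}\big).
\]
Comparing with \eqref{chain}, we see that $y=H^{1/6}\eta^{1/8}$ satisfies $y^4+y\ge\kappa$. This proves \eqref{entropy}.

For $u^*$ we have $H=1$. Hence $\eta\ge\kappa$, and $\eps(u^*)\ge\kappa$ for large $N$. For a Nash equilibrium, \eqref{entropy} reads $H\asymp N^{3/7}$. Then \eqref{chain} and \eqref{rate} give the three equivalences. Moreover, \eqref{refined} forces $\omega\ge\kappa$. Since $\nn{\partial R^\iota[m^N]-\partial R^\iota[m]}\to0$ by (H3) and \eqref{rate}, the bound on the wage gradients follows.

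$(ii)$ In this case $|\partial\theta_\iota|=\tau$ a.e. The functions $\E\,\partial\theta^N_\iota$ are bounded, and by \eqref{wages} they converge weakly to $\partial\theta_\iota$ in $L^2((0,T)\times\G)$. As $|\partial\theta^N_\iota|\le\tau$,
\[
\nn{\partial\theta^N_\iota-\partial\theta_\iota}^2\le2\int\!\!\int_\G\partial\theta_\iota\,(\partial\theta_\iota-\E\,\partial\theta^N_\iota)\,dx\,dt\longrightarrow0 .
\]
Hence $\omega\to0$, and \eqref{refined} concludes the proof.
\end{proof}

The next result shows that case $(i)$ occurs on every network and for all initial distributions satisfying (H1).

\begin{prop}\label{pr:merge}
Let $c=\tau d_\G$, $\mu_1=\mu_2$ and $L_R<\tau$. There is $T_0$, independent of $T$, with the following property. If $T>T_0$, then $m_1=m_2$ and $|\partial\theta_2|\le L_R$ on $(T_0,T)\times\G$. Consequently, for large $N$, every Nash equilibrium satisfies
\[
\E\int_{T_0}^T\Wass(m^N_1,m^N_2)\,dt\asymp N^{-4/7}.
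\]
\end{prop}
\begin{proof}
The constants in \eqref{bounds} do not depend on $T$ (Proposition \ref{pr:lin}), and neither do those below. Fix $t<T$. Let $(\psi,n)$ solve on $[t,T]$ the one-population system with $\rho=1$, coupling $(R^1+R^2)[n,n]/(\rho_1+\rho_2)$ and $n(t)=m_1(t)$. It exists by the fixed-point argument of Proposition \ref{pr:mfg}. Up to additive functions of time,
\[
\bar\phi_\iota=\rho_\iota\psi,\qquad\bar m_\iota=n,\qquad\bar\theta_1=-\bar\theta_2=\frac{\rho_1R^2[n,n]-\rho_2R^1[n,n]}{\rho_1+\rho_2}
\]
solve (MFGOT) on $[t,T]$, and $|\partial\bar\theta_\iota|\le L_R$.

Let $d(s)=\Wass(m_1(s),m_2(s))$, $Y(t)=\int_t^Td(s)\,ds$ and $z=\|b_2(t)-\bar b_2(t)\|_\infty$. We estimate the three terms of the identity \eqref{LL}. The right side is at most $\rho_2z\,d(t)$. As in \eqref{XG}, the coupling term is at least
\[
\int_t^T\big[\cC(m)-\langle\bar\theta_1,m_1-m_2\rangle\big]ds\ge(\tau-L_R)Y(t).
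\]
The function $b_2-\bar b_2$ has the regularity in \eqref{bounds} and vanishes at time $T$. Its modulus is therefore at least $z/2$ on a rectangle of duration $\kappa z^2$ and length $\kappa z$, so the first term of \eqref{LL} is at least $\kappa z^5$.

Altogether $z^5+Y(t)\le Cz\,d(t)$, whence $Y\le Cd^{5/4}$. Thus $Y(0)\le C$, and $(Y^{1/5})'\le-\kappa$ as long as $Y>0$. So $Y$ vanishes from some time $T_0\le C$ on. By uniqueness on $[T_0,T]$, we have $\partial\theta_\iota=\partial\bar\theta_\iota$ there. The last claim is Theorem \ref{th:mixed} with $A=(T_0,T)\times\G$.
\end{proof}

\section{Efficiency of the Equilibria}\label{sec:eff}
We return to a general Lipschitz cost $c$. We assume that rents are the marginal costs of supplying space, namely that some $\cU:\cM^2\to\R$ satisfies
\begin{equation}\label{pot}
\cU(n')\ge\cU(n)+\sum_\iota\langle R^\iota[n],n'_\iota-n_\iota\rangle\qquad\text{for all }n,n'\in\cM^2 .
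\end{equation}
An example is $R^\iota[n]=q^\iota+\int k(\cdot,y)\,d(n_1+n_2)(y)$, with $q^\iota$ Lipschitz and $k$ smooth, symmetric and positive semidefinite. The social cost of a profile and its continuum value are
\begin{align*}
\cS(u)&=\E^u\int\Big[\sum_\iota\frac{\rho_\iota}{2N}\sum_{i\in\cI_\iota}|u^i|^2+(\cC+\cU)(m^N)\Big]dt,\\
\cS_\infty&=\int\Big[\sum_\iota\frac{\rho_\iota}2\langle b_\iota^2,m_\iota\rangle+(\cC+\cU)(m)\Big]dt .
\end{align*}
A planner who observes and steers all the agents obtains $\cS_N=\inf_u\cS(u)$.

\begin{theo}\label{th:eff}
Assume \eqref{pot}. Every Nash equilibrium $u$ satisfies
\[
\cS(u)-\cS_N\le CN^{-9/14}.
\]
If $c=\tau d_\G$ and there is a mixed-use district, then for large $N$
\[
\cS_N-\cS_\infty\asymp N^{-4/7},\qquad1\le\frac{\cS(u)-\cS_\infty}{\cS_N-\cS_\infty}\le1+CN^{-1/14}.
\]
\end{theo}
\begin{proof}
Let $\cB_t(n)=(\cC+\cU)(n)-(\cC+\cU)(m(t))-\sum_\iota\langle F_\iota(t),n_\iota-m_\iota(t)\rangle$. By \eqref{verif}, \eqref{dual} and \eqref{pot}, every profile satisfies
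\begin{equation}\label{SB}
\cS-\cS_\infty=\sum_\iota\frac{\rho_\iota}2\cE_\iota+\E\int\cB_t(m^N)\,dt,\qquad\cX\le\E\int\cB_t(m^N)\,dt\le\cG .
\end{equation}
Hence $\cS(u)-\cS_\infty\le CN^{-4/7}$. If there is a mixed-use district, \eqref{chain} shows that $\cE+\cX\ge\kappa N^{-4/7}$ for all profiles. So only the first assertion remains to be proved.

Let $u'$ be a profile with $\cS(u')\le\cS(u)$, and mark the objects related to it with a prime. By \eqref{SB}, $\cE'\le CN^{-4/7}$.

\emph{A coupling by ranks.} At each time, order the agents of each population by increasing $\pi(X^i_t)$, breaking ties by the index. Let $X^{(k)}_t$ be the position of the agent of rank $k$, and put
\[
d\widehat W^k=\sum_i\one_{\{i\text{ has rank }k\}}\,dW^i .
\]
By L\'evy's theorem, the two populations together give a $2N$-dimensional Brownian motion $\widehat W$. Define $\widehat W'$ in the same way under $\PP^{u'}$. Following Yamada and Watanabe \cite{yamada}, realize the two cities on one space so that $\widehat W=\widehat W'$ and they are conditionally independent given this process.

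For $O'\in\cF'_t$, the variable $\PP^{u'}(O'|\widehat W')$ depends only on the path of $\widehat W'$ up to time $t$. So, for $O\in\cF_t$ and an integrable variable $Y$ of the first city,
\[
\E[Y\one_O\one_{O'}]=\E\big[Y\one_O\,\PP^{u'}(O'|\widehat W')\big]=\E\big[(\E_tY)\one_O\one_{O'}\big].
\]
The same holds with the cities exchanged. Thus passing to the joint filtration preserves the conditional expectations and the martingales of each city. In particular, \eqref{key} and Lemma \ref{le:fluct} apply to the unweighted second city, with $f,p,h,w$ taken from the first. We write $\Xi'$ and $\zeta'$ for the resulting objects, and keep $\Xi$ and $\zeta$ for those of the deviations used in \eqref{main}.

\emph{Comparison of the costs.} By \eqref{dual} and \eqref{pot}, $\cB_t(m'^N)-\cB_t(m^N)\ge\sum_\iota\langle f_\iota,m'^N_\iota-m^N_\iota\rangle$. Hence
\begin{align*}
\cS(u)-\cS(u')&\le\sum_\iota\Big(\frac{\rho_\iota}2\cE_\iota+\cG_\iota\Big)-\sum_\iota\Big(\frac{\rho_\iota}2\cE'_\iota+\E\int\langle f_\iota,m'^N_\iota-m_\iota\rangle\,dt\Big)\\
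&\le\sum_\iota(\Xi_\iota-\Xi'_\iota).
\end{align*}
The last step uses \eqref{main}, and \eqref{key} with $\cR'\ge0$. Take $\lambda=N^{2/7}$. By \eqref{refined} and \eqref{Z}, $\nn p+\cZ\le CN^{-2/7}$. So \eqref{wp} gives $\E\int\|f^\circ+\lambda w\|_V^2dt\le C$. By parts $(ii)$ and $(iii)$ of Lemma \ref{le:fluct},
\begin{equation}\label{XiXi}
\Xi-\Xi'\le CN^{-9/14}+C\Big(\E\int\|\zeta_s-\zeta'_s\|_{V'}^2ds\Big)^{1/2}.
\end{equation}

\emph{Comparison of the noises.} Let $\Pi_{t,s}(x)\in V'$ be the functional $g\mapsto\partial P_{t,s}g(x)$. By \eqref{zeta},
\[
\zeta_s=\frac\sigma N\sum_k\int_0^se^{-\lambda(s-t)}\,\Pi_{t,s}(X^{(k)}_t)\,d\widehat W^k_t+\varrho_s .
\]
The remainder $\varrho_s$ consists of the initial term, the terms containing $\tilde a^i-a^i$, and the terms containing $(Z^i-1)\Pi_{t,s}$. By It\^o's isometry,
\[
\E\int\|\varrho_s\|_{V'}^2ds\le CN^{-1}\big(\lambda^{-1}+\lambda^{-1/2}\cZ\big)\le CN^{-9/7}.
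\]
The same decomposition holds for $\zeta'$, with the same $\widehat W$.

For $x,x'\in\G$, put $\delta=|\pi(x)-\pi(x')|$ and $r=s-t$. Then \eqref{smooth} with $\beta=1/2$ gives
\[
\|\Pi_{t,s}(x)-\Pi_{t,s}(x')\|_{V'}^2\le C\min\{r^{-1/2},\delta^2r^{-3/2}\}.
\]
Indeed, for points on the same edge we use $j=1$ and $j=2$, while on different edges $\delta\ge1$ and $j=1$ suffices. The integral of this minimum over $r>0$ is $4\delta$. Matching by ranks is optimal on the real line. Hence, by \eqref{emp} for both cities,
\[
\E\int\|\zeta_s-\zeta'_s\|_{V'}^2ds\le CN^{-9/7}+\frac CN\,\E\int\hWass(m^N,m'^N)\,dt\le CN^{-9/7}.
\]
With \eqref{XiXi}, this gives $\cS(u)-\cS(u')\le CN^{-9/14}$.
\end{proof}

\section{Conclusions}
The system (MFGOT) describes the densities, the controls and the time-averaged wage differences of every equilibrium of a large finite city. In a mixed-use district it does not supply a strategy which the inhabitants would accept. They respond to the fluctuations of local wages, and in doing so they lower the traffic from the order $N^{-1/2}$ or more, forced by the mean-field profile, to the order $N^{-4/7}$. Under \eqref{pot}, a planner could improve on their total cost only by a term of lower order.

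Some questions remain open. We have not shown that $N^{4/7}\cE$ has a limit, which we would expect to be given by an ergodic control problem for the stochastic heat equation. We also do not claim that the rates for the distributions in \eqref{rate}, for the wages in \eqref{wages}, or the exponent $9/14$ are optimal.

\appendix
\section{Appendix}\label{app}

\subsection{Estimates for the Parabolic Equations}
Let $S_r=e^{r\Delta}$. Its kernel $k_r$ is continuous and strictly positive. Put $\gamma_r(z)=(4\pi r)^{-1/2}e^{-z^2/4r}$. Roth's formula \cite{roth}, see \cite[Proposition 2.1]{bhj}, states that for $x,y$ in the interior of edges
\[
k_r(x,y)=\sum_{\mathsf p}\alpha(\mathsf p)\,\gamma_r(\operatorname{length}\mathsf p).
\]
The sum is over the paths from $x$ to $y$ which turn only at vertices. One has $|\alpha|\le1$, and $\alpha=1$ for the direct path inside an edge.

The number of paths grows at most exponentially with the length. Differentiating term by term, we get $|\partial_x^jk_r(x,y)|\le Cr^{-(j+1)/2}e^{-d_\G(x,y)^2/16r}$ for $j\le2$ and bounded $r$. Since $S_r1=1$,
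\begin{equation}\label{heat}
\|\partial^jS_rg\|_\infty\le Cr^{(\beta-j)/2}[g]_\beta,\qquad j=1,2,\quad0\le\beta\le1 .
\end{equation}
Moreover, $\partial_x[k_r(x,y)-\gamma_r(x-y)]$ is bounded when $x,y$ stay in a compact subset of an open edge.

Let $F$ be measurable with $|F|+[F_t]_1\le C_0$, and put $G=F/(2\mu\rho)$. Let $U_{t,s}$ be the Feynman--Kac operators, defined by
\begin{equation}\label{duh}
U_{t,s}g=S_{\mu(s-t)}g-\int_t^sS_{\mu(r-t)}(G_rU_{r,s}g)\,dr .
\end{equation}
The Hopf--Cole transformation (see \cite{gueant}) preserves the vertex conditions. It solves the first two equations of \eqref{mfgot} by
\begin{equation}\label{hopf}
\Phi_t=U_{t,T}1,\qquad\Psi_t=U_{0,t}^*(m_0/\Phi_0),\qquad\phi=-2\mu\rho\log\Phi,\qquad m=\Phi\Psi .
\end{equation}
Then $b=2\mu\,\partial\Phi/\Phi$ and $P_{t,s}g=U_{t,s}(\Phi_sg)/\Phi_t$.

\begin{prop}\label{pr:lin}
Properties \eqref{bounds}--\eqref{verif} hold, with constants which depend on $F$ only through $C_0$. Those in \eqref{bounds} do not depend on $T$. Moreover, let $E$ be a compact interval in an open edge. For small $\ell$, $x\in E$ and $\ell^2/2\le s-t\le\ell^2$,
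\begin{equation}\label{kernel}
\partial P_{t,s}\one_{(x,x+\ell)}\ge\kappa/\ell\qquad\text{on }(x-\ell,x).
\end{equation}
\end{prop}
\begin{proof}
For bounded $s-r$, \eqref{heat} and \eqref{duh} give $[G_rU_{r,s}g]_1\le C(s-r)^{-1/2}\|g\|_\infty$. Insert this in \eqref{duh} and use \eqref{heat} with $\beta=1$. For bounded $s-t$ we obtain
\begin{equation}\label{US}
\|\partial^j(U_{t,s}g-S_{\mu(s-t)}g)\|_\infty\le C\|g\|_\infty,\qquad j=1,2.
\end{equation}

The kernel of $U_{t,s}$ lies between $e^{-C(s-t)}k_{\mu(s-t)}$ and $e^{C(s-t)}k_{\mu(s-t)}$. Use this over one unit of time, or over the remaining time near an endpoint. We find that the ratios $\sup\Phi_t/\inf\Phi_t$ and $\sup\Psi_t/\inf\Psi_t$ are bounded independently of $T$. As $m_t$ has mass one, $m\asymp1$. Next apply \eqref{heat} and \eqref{US} to $\Phi_t=U_{t,s}\Phi_s$ with $s=\min\{t+1,T\}$. This gives $|\partial\Phi|+|\partial^2\Phi|\le C\Phi$. Hence $\partial\phi$, $\partial^2\phi$ and $\partial_t\phi$ are bounded, and \eqref{bounds} follows by interpolation.

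Since $P_{t,s}1=1$, we may assume in \eqref{smooth} that $\|g\|_\infty\le C[g]_\beta$. The first estimate then follows from \eqref{heat} and \eqref{US}. The second holds because the kernel of $P_{t,s}$ is at most $Ck_{\mu(s-t)}$.

In the setting of \eqref{kernel}, let $y\in(x-\ell,x)$ and $r=\mu(s-t)$. On $(x,x+\ell)$ we have $\Phi_s/\Phi_t(y)=1+O(\ell)$. Therefore
\[
\partial P_{t,s}\one_{(x,x+\ell)}(y)=\gamma_r(x-y)-\gamma_r(x-y+\ell)+O(1)\ge\gamma_r(\ell)\big(1-e^{-\ell^2/4r}\big)-C\ge\kappa/\ell .
\]

Finally, \eqref{ito0}, \eqref{duh} and the stochastic Fubini theorem show that $v=U_{t,s}g$ satisfies $dv(X^i_t)=Gv\,dt+\sigma\partial v\,dB^i$ for $t<s$. The ordinary It\^o formula then gives
\[
d\big[P_{t,s}g(X^i_t)\big]=\partial P_{t,s}g\,(\sigma\,dB^i-b\,dt),\qquad d\phi(t,X^i_t)=\Big(\frac\rho2b^2-F\Big)dt-\rho b\,\sigma\,dB^i .
\]
The first formula identifies $P_{t,s}$ as the transition operators under $\PP^{u^*}$. For bounded Borel $g$, it extends to $t=s$ by martingale convergence under that measure. Substituting $\sigma\,dB^i=u^i\,dt+\sigma\,dW^i$ yields \eqref{ito} and \eqref{verif}.
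\end{proof}

\subsection{Existence of Equilibria}
\begin{prop}\label{pr:mfg}
The system \eqref{mfgot} has a solution, and $m_\iota$, $b_\iota$, $\partial\theta_\iota$ are unique. Any two solutions on $[t,T]$, with possibly different data at time $t$, satisfy
\begin{multline}\label{LL}
\sum_\iota\int_t^T\frac{\rho_\iota}2\big\langle|b_\iota-\bar b_\iota|^2,m_\iota+\bar m_\iota\big\rangle\,ds+\sum_\iota\int_t^T\langle F_\iota-\bar F_\iota,m_\iota-\bar m_\iota\rangle\,ds\\
=\sum_\iota\big\langle\phi_\iota(t)-\bar\phi_\iota(t),m_\iota(t)-\bar m_\iota(t)\big\rangle .
\end{multline}
\end{prop}
\begin{proof}
\emph{Existence.} Consider the pairs $(\theta,m)$, where $\theta:(0,T)\to\Theta$ is measurable and $m:[0,T]\to\cM^2$ is $\frac12$-H\"older with the constant given by \eqref{smooth}. We use the weak topology of $L^2(0,T;V)^2$ for $\theta$ and uniform convergence for $m$. The pairs then form a compact, convex, metrizable set. Associate with $(\theta,m)$ all the pairs $(\theta',m')$ such that $\theta'$ maximizes $\sum_\iota\int\langle\theta'_\iota,m_\iota\rangle\,dt$, and $m'_\iota$ is given by \eqref{hopf} with $F=R^\iota[m]+\theta_\iota$. The values are nonempty and convex.

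The graph is closed. Indeed, the condition on $\theta'$ clearly passes to the limit. Along a convergent sequence, the functions $\Phi$ are equi-Lipschitz in $(t,x)$, and \eqref{duh} identifies their uniform limit. Since $\partial^2\Phi$ is bounded, the drifts $b$ converge uniformly. So $m'$ converges by Girsanov's theorem. The Kakutani--Fan--Glicksberg theorem gives a fixed point, and by measurable selection it satisfies $\theta(t)\in\cK(m(t))$ a.e.

\emph{Uniqueness.} Write \eqref{verif} on $[t,T]$ for each of the two value functions along each of the two optimal diffusions. Combining the four identities gives \eqref{LL}, as in \cite{lasry,cfm}. The coupling term is nonnegative by (H3) and \eqref{dual}. For equal initial data we get $b=\bar b$, hence $m=\bar m$. Then $\phi_\iota-\bar\phi_\iota$ depends only on time, and by the equation so does $\theta_\iota-\bar\theta_\iota$.
\end{proof}

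\begin{prop}\label{pr:nash}
For every $N$ and every wage rule, there is a Nash equilibrium in Markov strategies.
\end{prop}
\begin{proof}
We solve the Nash system, in the spirit of \cite{bensoussan}. Here the constants may depend on $N$, and $\mu_i,\sigma_i,\rho_i$ are the parameters of agent $i$. Let $\mathcal H=L^2((0,T)\times\G^{2N},e^{2\lambda t}dt\,d\mathbf x)$. For $g\in\mathcal H$, let $v[g]$ solve $-\partial_tv-\sum_j\mu_j\Delta_jv=g$ with $v(T)=0$.

Expand in products of eigenfunctions of $\Delta$. On a mode with eigenvalue $-\alpha$, the map $g\mapsto\nabla v[g]$ is a Volterra operator of norm at most $C\sqrt\alpha/(\alpha+\lambda)$. Hence this map is compact on $\mathcal H$, with norm at most $C\lambda^{-1/2}$.

Given $(g^i)\in\mathcal H^{2N}$, put $v^i=v[g^i]$, and let $\hat u^i$ be the projection of $-\partial_iv^i/\rho_i$ onto $[-K,K]$. The map
\[
(g^i)_i\longmapsto\Big(\frac{\rho_i}2|\hat u^i|^2+\sum_j\hat u^j\partial_jv^i+F^N_\iota(t,x_i)\Big)_i
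\]
is continuous and compact, and it preserves a ball if $\lambda$ is large. By Schauder's theorem it has a fixed point.

The formula $dv^i(t,\mathbf X_t)=-g^i\,dt+\sum_j\sigma_j\partial_jv^i\,dB^j$ holds for finitely many modes by \eqref{ito0}. It extends by density, because the law of $\mathbf X_t$ under $\PP^0$ has a bounded density. The Girsanov densities are square integrable. So, under every $\PP^u$, the integrals $\int\partial_jv^i\,dW^j$ are martingales, by the Cauchy--Schwarz and Burkholder--Davis--Gundy inequalities. For any strategy $u^i$ we deduce
\[
J^i(u^i,\hat u^{-i})=\E\,v^i(0,\mathbf X_0)+\E\int\Big[\frac{\rho_i}2|u^i|^2+u^i\partial_iv^i-\frac{\rho_i}2|\hat u^i|^2-\hat u^i\partial_iv^i\Big]dt,
\]
with expectations taken under $\PP^{(u^i,\hat u^{-i})}$. The first term does not depend on $u^i$. The integrand is nonnegative and vanishes for $u^i=\hat u^i$.
\end{proof}

\end{document}
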